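# Large Deviations of Recurrent Neuronal Networks with Orthogonally Invariant Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle for the empirical measure of recurrent networks whose weights need not be independent or Gaussian. The connectivity is assumed to be orthogonally invariant and sub-Gaussian, with a convergent finite-rank spherical transform; the last condition always holds along subsequences. The principle is averaged over the connectivity. It holds on every finite time interval, for rate or spiking units with white input noise and bounded output. The rate function is a Kullback–Leibler divergence minus the spherical transform, optimized over a variable that accounts for a few units with very large input. We compute the transform for Gaussian weights with reciprocal correlations, for Haar orthogonal matrices, and for any traceless, strongly convergent matrix placed in a random basis. Independent Gaussian weights return the formula of van Meegen, Kühn, and Helias. The principle extends to several populations. For Lipschitz rate units it also extends to zero noise, with a less explicit rate function.

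---

***Introduction.—*** The weights of a neuronal network are rarely independent. Reciprocal connections are overrepresented in cortex [1] and change the collective dynamics [2], and artificial recurrent networks are often built from orthogonal or non-normal matrices. Mean-field theory [3] describes the typical activity of a large random network, while large deviations theory says how unlikely every other activity is. For independent Gaussian weights, van Meegen, Kühn, and Helias [4] calculated the rate function by field theory and found a Kullback–Leibler divergence. They named correlated weights, motifs, and spiking units as open problems.

The rigorous theory goes back to Ben Arous and Guionnet [5,6]. It has been extended to symmetric Gaussian weights [7], spatially extended networks [8], translation-invariant Gaussian correlations [9], and the joint statistics of activity and input [10]. For independent non-Gaussian weights with light tails, the mean-field limit is the Gaussian one [11]. All these works need weights that are Gaussian or independent. For orthogonally invariant matrices, the typical behavior of iterative algorithms is understood [12], and so is the symmetric spherical model, which can be diagonalized [13]. We know of no large deviation principle for networks of nonlinear units with general invariant connectivity.

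Here we prove such a principle for sub-Gaussian invariant connectivity and noisy units with bounded output. The connectivity enters only through one transform, whose convergence we assume in general and prove for the main examples. These include strongly convergent matrices in a random basis, which may be non-normal and may carry correlations around loops of every length. We also find that the rate function needs a term that is absent for Gaussian weights. It describes a condensation of input onto a few units.

We begin with the model and the transform. We then treat one population, and finally several. The proofs are in the Supplemental Material.

***Model.—*** The basic example is the rate network

$$\dot x_i=-U'(x_i)+\sum_{j=1}^N J_{ij}\phi(x_j)+\sqrt{2D}\,\dot W_i,\qquad 0\le t\le T,\tag{1}$$

with independent Brownian motions $W_i$ and i.i.d. initial values, all independent of $J$.

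We allow more general units. A *unit* is a filtered Polish probability space $(\mathcal X,P)$ carrying a Brownian motion $B$, the integrated input, and a progressively measurable process $\phi_t$ with $|\phi_t|\le1$, the output. The network with connectivity $J$ is the law $P_J$ on $\mathcal X^N$ given by

$$\frac{dP_J}{dP^{\otimes N}}=\exp\Big(\int_0^T J\boldsymbol\phi\cdot d\boldsymbol B-\frac12\int_0^T|J\boldsymbol\phi|^2dt\Big).\tag{2}$$

By Girsanov's theorem, under $P_J$ unit $i$ receives the input $(J\boldsymbol\phi)_i$ plus independent white noise.

Equation (1) has this form if $D>0$, $\phi$ is bounded and measurable, and the uncoupled equation has a non-exploding solution that is unique in law. One takes $\mathcal X=C[0,T]$, lets $P$ be the uncoupled law, sets $\sqrt{2D}\,B_t=x_t-x_0+\int_0^tU'(x_s)\,ds$, and absorbs constants into $J$. No continuity of the output is required. Noisy integrate-and-fire neurons with a refractory period are therefore included, with the spike train passed through a bounded causal filter of compact support as output.

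We study the empirical measure $\mu_N=N^{-1}\sum_i\delta_{x_i}$ under the averaged law $\mathbb P_N=\mathbb E P_J$. Probability measures carry the weak topology, and every large deviation principle (LDP) has speed $N$.

***Spherical transform.—*** We write $^*$ for the transpose or adjoint and $\langle J,X\rangle=\operatorname{tr}J^*X$. The operator, Hilbert–Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. Define

$$S_N(X,Y)=\frac1N\ln\mathbb E\exp\Big(N\langle J,X\rangle-\frac N2\operatorname{tr}JYJ^*\Big).\tag{3}$$

Averaging Eq. (2) gives exactly

$$\frac{d\mathbb P_N}{dP^{\otimes N}}=e^{NS_N(X_N,Y_N)},\qquad X_N=\frac1N\int_0^Td\boldsymbol B\,\boldsymbol\phi^*,\qquad Y_N=\frac1N\int_0^T\boldsymbol\phi\boldsymbol\phi^*dt.\tag{4}$$

We make three assumptions, for all large $N$.

- **(I)** $OJO^*$ has the law of $J$ for every orthogonal matrix $O$.
- **(G)** There is a $\kappa>0$ such that $\mathbb Ee^{N\langle J,X\rangle}\le e^{\kappa N\|X\|_2^2}$ for all $X$.
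- **(C)** For all $m$ and all $m\times m$ matrices $X$ and $Y\ge0$, padded with zeros, $S_N(X,Y)$ converges to a limit $S(X,Y)$.

Assumption (G) holds for every invariant ensemble with zero trace and uniformly bounded norm (Appendix B2). Given (G), assumption (C) holds along a subsequence of any sequence of sizes. The limit $S$ extends continuously to Hilbert–Schmidt $X$ and trace-class $Y\ge0$ on any real separable Hilbert space (Appendix A1).

***Rate function.—*** Let $\mathrm{KL}(\mu|P)<\infty$, and write $\mu(f)=\int f\,d\mu$. Define two operators from $L^2[0,T]$ to $L^2(\mu)$ by

$$\Phi_\mu h=\int_0^Th_t\phi_t\,dt,\qquad \mathsf B_\mu h=\int_0^Th_t\,dB_t.\tag{5}$$

The first is Hilbert–Schmidt and the second is bounded (Appendix A2). The kernel of $C_\mu=\Phi_\mu^*\Phi_\mu$ is the output correlation $\mu(\phi_s\phi_t)$.

**Theorem 1.** *Assume (I), (G), and (C). For every unit and every $T<\infty$, $\mu_N$ satisfies an LDP under $\mathbb P_N$ with the good rate function*

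$$H(\mu)=\mathrm{KL}(\mu|P)-\max_\beta\Big\{S\big((\mathsf B_\mu+\beta)\Phi_\mu^*,\ \Phi_\mu\Phi_\mu^*\big)-\tfrac12\|\beta\|_2^2\Big\},\tag{6}$$

*where $H(\mu)=\infty$ if $\mathrm{KL}(\mu|P)=\infty$. The maximum runs over Hilbert–Schmidt operators $\beta:L^2[0,T]\to\ell^2$, and the arguments of $S$ act on $L^2(\mu)\oplus\ell^2$.*

The second term depends on $\mu$ only through the correlations of input and output and their cross-correlation. The variable $\beta$ arises from units whose input is of order $\sqrt N$. Such units are invisible in the limit of $\mu_N$, but they change the input correlation at a cost of order $N$.

The proof does not assume that $H$ is convex. By Varadhan's lemma, the Legendre transform of the limiting cumulant-generating functional, which is the route taken in Ref. [4], gives the closed convex envelope of $H$.

***Solvable ensembles.—*** Let $Q^\mu$ be the law of one unit driven by an independent centered Gaussian input $\eta$ with covariance $g^2C_\mu$:

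$$\frac{dQ^\mu}{dP}=\mathbb E_\eta\exp\Big(\int\eta\,dB-\frac12\int\eta^2dt\Big).\tag{7}$$

Real matrices $A_N$ *converge strongly* to $a$ if $a$ lies in a unital $C^*$-algebra with a faithful tracial state $\tau$ and, for every noncommutative polynomial $p$,

$$N^{-1}\operatorname{tr}p(A_N,A_N^*)\to\tau(p(a,a^*)),\qquad\|p(A_N,A_N^*)\|\to\|p(a,a^*)\|.$$

Symmetric matrices whose spectral distributions converge without outliers are examples. So are direct sums of copies of one fixed matrix, such as a feedforward chain.

**Theorem 2.** *The following ensembles satisfy (I), (G), and (C).*

*(a) Centered Gaussian weights with $\mathbb EJ_{ij}J_{kl}=\frac{g^2}N(\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk})$, where $g>0$ and $|\rho|\le1$. Here $\beta=0$ is optimal, and for $\mathrm{KL}(\mu|P)<\infty$*

$$H(\mu)=\mathrm{KL}(\mu|Q^\mu)-\frac{g^2}2\sum_{k,l}\frac{\rho X_{kl}X_{lk}-\rho^2\frac{v_k}{1+v_l}X_{kl}^2}{(1+v_k)(1+v_l)-\rho^2v_kv_l}.\tag{8}$$

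*The $v_k$ are the eigenvalues of $g^2\Phi_\mu\Phi_\mu^*$, and $X_{kl}$ is the matrix of $\mathsf B_\mu\Phi_\mu^*$ in an orthonormal eigenbasis. For $\rho=0$, $H(\mu)=\mathrm{KL}(\mu|Q^\mu)$ for all $\mu$.*

*(b) $J=OA_NO^*$, where $O$ is Haar orthogonal and the deterministic matrices $A_N$ are traceless and converge strongly to $a$. Here*

$$S(X,Y)=-\tfrac12\tau(a^*a)\operatorname{tr}Y+\tfrac12\inf_\Theta\operatorname{Tr}\psi\big(\Theta\otimes1+Y\otimes a^*a-X\otimes a-X^*\otimes a^*\big),\tag{9}$$

*with $\operatorname{Tr}=\operatorname{tr}\otimes\tau$ and $\psi(z)=z-\ln(1+z)$. The infimum is over symmetric Hilbert–Schmidt $\Theta$ for which the argument of $\psi$ has its spectrum in $(-1,\infty)$.*

*(c) $J+J'$, where $J$ satisfies (I), (G), and (C) with transform $S_J$, and $J'$ is independent of $J$ and as in (a) with $\rho=0$. With $R=(1+g^2Y)^{-1}$,*

$$S(X,Y)=\tfrac12\ln\det R+\tfrac{g^2}2\operatorname{tr}XRX^*+S_J(XR,YR).\tag{10}$$

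The case $\rho=0$ of (a) is the formula of Ref. [4]. Equation (9) involves the mixed moments of $a$ and $a^*$ of all orders. It extends known finite-rank spherical integrals for symmetric [14] and rectangular [15] matrices. Non-Hermitian spherical integrals have recently been studied at the saddle-point level in Ref. [16].

***Condensation.—*** The variable $\beta$ cannot be dropped from Eq. (6). To show this, we compute the cost for an orthogonal network to look as if it were uncoupled. Put

$$w(u)=\tfrac12\Big[\sqrt{1+4u}-1-\ln\tfrac{1+\sqrt{1+4u}}2\Big].$$

**Corollary 3.** *The ensemble $J=gO$ with Haar orthogonal $O$ satisfies (I), (G), and (C), with*

$$S(X,Y)=-\tfrac{g^2}2\operatorname{tr}Y+\operatorname{tr}w(g^2X^*X).\tag{11}$$

*If $v_1\ge v_2\ge\dots$ are the eigenvalues of $g^2C_P$, then*

$$H(P)=\sum_lr(v_l),\qquad r(v)=\begin{cases}v/2-w(v),&v\le2,\\ \frac12\ln v,&v\ge2.\end{cases}\tag{12}$$

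*At $\mu=P$, the choice $\beta=0$ is optimal if and only if $v_1\le2$. If $v_1>0$, then $H(P)>\mathrm{KL}(P|Q^P)$.*

An orthogonal matrix fixes the total power of the recurrent input. For $v_1>2$, the cheapest way to hide this power is to send part of it to a few units.

***Vanishing noise.—*** Let $H_D$ be the rate function of Theorem 1 for Eq. (1), and let $d$ be the bounded-Lipschitz distance.

**Theorem 4.** *In Eq. (1), let $U'$ be Lipschitz and $\phi$ bounded and Lipschitz. Assume (I), (G), and (C). At $D=0$, $\mu_N$ satisfies an LDP with the good rate function*

$$H_0(\mu)=\sup_{\epsilon>0}\,\liminf_{n\to\infty}\,\inf_{d(\nu,\mu)<\epsilon}H_{1/n}(\nu).\tag{13}$$

*Suppose in addition that $J$ is as in Theorem 2(a) or (b) and that the initial values are Gaussian or constant. Then for every $D\ge0$, $H_D$ has a unique zero, and $\mu_N$ converges to it exponentially fast in probability.*

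***Multiple populations.—*** Consider finitely many populations of sizes $N_\alpha$ with $N_\alpha/N\to\gamma_\alpha>0$. Each has its own unit $(\mathcal X_\alpha,P_\alpha)$ and its own empirical measure. We require (I) only for block-diagonal $O$ and keep (G). In (C), the matrices act on $\bigoplus_\alpha\mathbb R^m$, with each summand placed in its population.

**Theorem 5.** *Under these assumptions, the empirical measures satisfy a joint LDP with good rate function (6). In that formula, $\mathrm{KL}(\mu|P)$ is replaced by $\sum_\alpha\gamma_\alpha\mathrm{KL}(\mu^\alpha|P_\alpha)$, $L^2(\mu)$ by $\bigoplus_\alpha L^2(\gamma_\alpha\mu^\alpha)$, and $\ell^2$ by $\bigoplus_\alpha\ell^2$.*

*For independent centered Gaussian weights with variances $g_{\alpha\alpha'}^2/N_{\alpha'}$, the assumptions hold and*

$$H=\sum_\alpha\gamma_\alpha\,\mathrm{KL}(\mu^\alpha|Q_\alpha^\mu),\tag{14}$$

*where $Q^\mu_\alpha$ is given by Eq. (7) for unit $\alpha$ with input covariance $\sum_{\alpha'}g^2_{\alpha\alpha'}C_{\mu^{\alpha'}}$.*

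Equation (14) is the multi-population formula of Ref. [4].

***Discussion.—*** Under (I), (G), and (C), the rate function separates into an entropy that belongs to the unit and a transform that belongs to the connectivity. The divergence of Ref. [4] is the case of independent Gaussian weights, which we do not claim as new.

The strategy of changing measure from the uncoupled system and freezing the interaction on a time grid is that of Ref. [5]. Restricting to a bounded operator norm appears in the first paper of Ref. [11]. A cost for escaping second moments is familiar from the uniform measure on the sphere [13]. The new step is a bound on $S_N$ that is independent of dimension and rank. It reduces the average over an arbitrary invariant ensemble to finitely many Gram matrix entries.

Several restrictions remain. The LDP is averaged over the connectivity, and the outputs must be bounded. Invariance excludes sparse and sign-constrained weights. At zero noise the rate function is given only as a limit. For non-Gaussian ensembles we have not derived single-unit equations for the minimizer.

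---

# Supplemental Material

We use Sanov's theorem, the Dawson–Gärtner theorem, the contraction principle, and the entropy inequality $\mu(f)\le\mathrm{KL}(\mu|P)+\ln P(e^f)$. We also use three results from Ref. [17]. Random variables $\zeta_{N,n}$ are *exponentially good approximations* of $\zeta_N$ if, for all $\epsilon>0$,

$$\lim_n\limsup_NN^{-1}\ln\Pr\big(d(\zeta_{N,n},\zeta_N)>\epsilon\big)=-\infty.$$

- **(T1)** A weak LDP and exponential tightness give an LDP with good rate function (Lemma 1.2.18).
- **(T2)** Let $Z_N$ satisfy an LDP with good rate function $I$. Let continuous maps $f_n$ into a metric space converge to a measurable $f$, uniformly on level sets of $I$. If $f_n(Z_N)$ are exponentially good approximations of $\zeta_N$, then $\zeta_N$ satisfies an LDP with good rate function $\zeta\mapsto\inf_{f(z)=\zeta}I(z)$ (Theorem 4.2.23).
- **(T3)** If exponentially good approximations of $\zeta_N$ satisfy LDPs with rate functions $I_n$, then $\zeta_N$ satisfies a weak LDP with rate function $\sup_\epsilon\liminf_n\inf_{d(\zeta',\zeta)<\epsilon}I_n(\zeta')$ (Theorem 4.2.16(a)).

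## A. Rate Function (Single Population)

### 1. Regularity of the Transform

**Lemma A1.** *Assume (G). Then*

$$\mathbb Ee^{N\|J\|^2/32\kappa}\le162^N.\tag{A1}$$

*For each $L$ there is a constant $c_L$, independent of $N$, such that*

$$|S_N(X,Y)-S_N(X',Y')|\le c_L\big(\|X-X'\|_2+\|Y-Y'\|_1\big)\tag{A2}$$

*whenever $Y,Y'\ge0$ and $\|X\|_2,\|X'\|_2,\|Y\|_1,\|Y'\|_1\le L$.*

*Proof.* For unit vectors $u,v$, (G) and Chebyshev's inequality give $\Pr(u^*Jv>t)\le e^{-Nt^2/4\kappa}$. Hence $\mathbb Ee^{N(u^*Jv)_+^2/8\kappa}\le2$. The unit sphere has a $1/4$-net with at most $9^N$ points, and $\|J\|\le2\max u^*Jv$ over pairs from this net. Summing over the pairs gives (A1).

The function $S_N$ is convex on pairs $(X,Y)$ with $Y$ symmetric. Put $\epsilon_0=1/32\kappa$, and let $Y$ be within trace-norm distance $\epsilon_0$ of the positive cone. Then $-\operatorname{tr}JYJ^*\le\epsilon_0\|J\|^2$. The Cauchy–Schwarz inequality, (G), and (A1) give

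$$S_N(X,Y)\le2\kappa\|X\|_2^2+\tfrac12\ln162.$$

Assumption (G) implies $\mathbb EJ=0$, and (A1) implies $\mathbb E\|J\|^2\le32\kappa\ln162$. By Jensen's inequality,

$$S_N(X,Y)\ge-16\kappa\ln(162)\,\|Y\|_1.$$

A convex function bounded in absolute value by $M$ on the $\epsilon_0$-neighborhood of a convex set is $2M/\epsilon_0$-Lipschitz on that set. This proves (A2). ∎

By the Arzelà–Ascoli theorem and a diagonal argument in $m$, (C) holds along subsequences. When (C) holds, the convergence is locally uniform for each $m$.

By (I), $S$ is unchanged under isometric embeddings. It is therefore defined for finite-rank operators on any real separable Hilbert space. It extends uniquely to Hilbert–Schmidt $X$ and trace-class $Y\ge0$, and the extension satisfies (A2).

### 2. Uncoupled Units

Let $\mathrm{KL}(\mu|P)<\infty$. Clearly $\|\Phi_\mu\|_2^2\le T$. For $\|h\|=1$ we have $P\big(e^{(\int h\,dB)^2/4}\big)=\sqrt2$, so the entropy inequality gives

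$$\|\mathsf B_\mu\|^2\le4\,\mathrm{KL}(\mu|P)+2.\tag{A3}$$

Let $h_1,h_2,\dots$ be the Haar basis of $L^2[0,T]$, ordered so that the first $2^n$ functions span the dyadic step functions of level $n$. Put

$$u_k=\int h_k\phi\,dt,\qquad b_k=\int h_k\,dB,\qquad z=(u_k,b_k)_k.$$

The $u_k$ are bounded, and the $b_k$ are independent standard normal under $P$. Regard the Gram array $G_N=\mu_N(zz^*)$ as an element of the space of positive semidefinite arrays, with entrywise convergence.

**Lemma A2.** *Under $P^{\otimes N}$, $(\mu_N,G_N)$ satisfies an LDP with a good rate function $I$. If $\mathrm{KL}(\mu|P)<\infty$, and $\Delta=G-\mu(zz^*)$ is positive semidefinite and vanishes outside the $bb$ block, then*

$$I(\mu,G)=\mathrm{KL}(\mu|P)+\tfrac12\operatorname{tr}\Delta.$$

*Otherwise $I(\mu,G)=\infty$.*

*Proof.* By the Dawson–Gärtner theorem we may restrict $z$ to indices $k\le m$. Exponential tightness follows from that of $\mu_N$ and from $P(e^{|z|^2/4})<\infty$.

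*Upper bound.* Chebyshev's inequality gives the upper bound on compact sets with the lower semicontinuous function

$$I^*(\mu,G)=\sup_{f,\Theta}\Big\{\mu(f)+\tfrac12\operatorname{tr}\Theta G-\ln P\big(e^{f+z^*\Theta z/2}\big)\Big\}.$$

Here $f$ is bounded and continuous, and $\Theta$ is symmetric with $\Theta_{bb}<1$. The supremum is unchanged if we allow bounded measurable $f$. Indeed, such an $f$ is a bounded $(\mu+P)$-almost everywhere limit of continuous functions.

If $\mathrm{KL}(\mu|P)=\infty$, the choice $\Theta=0$ gives $I^*=\infty$. Otherwise $\mu(|z|^2)<\infty$. Take $f=f_0-\frac12z^*\Theta z\,1_{|z|\le K}$ and let $K\to\infty$. Dominated convergence gives

$$I^*\ge\mu(f_0)-\ln P(e^{f_0})+\tfrac12\operatorname{tr}\Theta\Delta.$$

The supremum of the right-hand side over $f_0$ and $\Theta$ is $I$.

*Lower bound.* Let $I(\mu,G)<\infty$, and write the $bb$ block of $\Delta$ as $\sum_{j\le m}d_jd_j^*$. Require $|b(x_j)-\sqrt N\,d_j|\le1$ for the first $m$ units. This event has probability $e^{-N\operatorname{tr}\Delta/2+o(N)}$. These units contribute $\Delta+o(1)$ to $G_N$ and mass $m/N$ to $\mu_N$.

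For the remaining units, change the measure from $P$ to $\mu$. Apply the law of large numbers to their empirical measure, to $zz^*$, and to $\ln(d\mu/dP)$. Their contribution lies in any given neighborhood of $(\mu,\mu(zz^*))$ with probability at least $e^{-N\mathrm{KL}(\mu|P)-o(N)}$.

The two bounds together give $I=I^*$, and (T1) finishes the proof. ∎

If $I(\mu,G)<\infty$, we can write the $bb$ block of $\Delta$ as the matrix of $\beta^*\beta$, with $\beta:L^2[0,T]\to\ell^2$ Hilbert–Schmidt. Then $G$ is the Gram array of the vectors $\Phi_\mu h_k$ and $(\mathsf B_\mu+\beta)h_k$, and

$$I(\mu,G)=\mathrm{KL}(\mu|P)+\tfrac12\|\beta\|_2^2.$$

Every Hilbert–Schmidt $\beta$ arises in this way.

### 3. Time Discretization

**Lemma A3.** *Let $\boldsymbol\zeta_t\in\mathbb R^N$ be bounded and progressively measurable. Put $M_t=N^{-1}\int_0^td\boldsymbol B\,\boldsymbol\zeta^*$ and $\Lambda_t=N^{-1}\int_0^t|\boldsymbol\zeta|^2ds$. For $\epsilon,L>0$,*

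$$P^{\otimes N}\big(\|M_T\|_2>\sqrt\epsilon\,(2+\sqrt{2L}),\ \Lambda_T\le\epsilon\big)\le e^{-NL}.$$

*Proof.* We have $d\|M\|_2^2=2\langle M,dM\rangle+d\Lambda$. The quadratic variation of $\langle M,dM\rangle$ is

$$N^{-2}|M\boldsymbol\zeta|^2dt\le N^{-1}\|M\|_2^2\,d\Lambda.$$

Put $y=(\epsilon+\|M\|_2^2)^{1/2}$. Since the square root is concave, Itô's formula gives $dy\le d\xi+d\Lambda/(2\sqrt\epsilon)$. Here $\xi$ is a continuous local martingale, started at zero, with quadratic variation at most $\Lambda/N$. On $\{\Lambda_T\le\epsilon\}$ we get $\|M_T\|_2\le\frac32\sqrt\epsilon+\xi_T$. The exponential martingale inequality gives the claim. ∎

On each dyadic interval of level $n$, let $\Pi_nf$ be the average of $f$ over the preceding interval. Set $\Pi_nf=0$ on the first interval. These contractions converge strongly to the identity on $L^2[0,T]$, and $\Pi_n\phi$ is a predictable step process.

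The function $\delta_n=\int|\phi-\Pi_n\phi|^2dt$ is bounded by $4T$ and tends to zero pointwise on $\mathcal X$. Hence $\ln P(e^{\lambda\delta_n})\to0$ for every $\lambda$. Chebyshev's inequality and the entropy inequality give, for all $\epsilon,L>0$,

$$\lim_n\limsup_N\frac1N\ln P^{\otimes N}\big(\mu_N(\delta_n)>\epsilon\big)=-\infty,\qquad\lim_n\sup_{\mathrm{KL}(\mu|P)\le L}\mu(\delta_n)=0.\tag{A4}$$

Define $X_N^n$ and $Y_N^n$ as in Eq. (4), with $\Pi_n\phi$ in place of $\phi$. Let $m=2^n$, and let $p$ be the $m\times m$ matrix of $\Pi_n$ in the Haar basis. With the vectors $\boldsymbol u_k=N^{-1/2}(u_k(x_i))_i$ and $\boldsymbol b_k=N^{-1/2}(b_k(x_i))_i$,

$$X_N^n=\sum_{k,l\le m}p_{kl}\,\boldsymbol b_k\boldsymbol u_l^*,\qquad Y_N^n=\sum_{k,l\le m}(p^*p)_{kl}\,\boldsymbol u_k\boldsymbol u_l^*.\tag{A5}$$

Two families of vectors in $\mathbb R^N$ with the same Gram matrix differ by an orthogonal map. By (I), for $N\ge2m$,

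$$S_N(X_N^n,Y_N^n)=s_{N,n}(G_N).$$

Here $s_{N,n}(G)$ is computed from (A5), using as vectors the columns of the square root of the relevant $2m\times2m$ block of $G$. By (C) and (A2), $s_{N,n}$ converges to a continuous function $s_n$, uniformly on sets where that block is bounded.

Put $\sigma_N=S_N(X_N,Y_N)$. We verify the two approximation hypotheses of (T2).

*First, $s_n(G_N)$ are exponentially good approximations of $\sigma_N$ under $P^{\otimes N}$.* Fix $L$. We have $\|Y_N\|_1\le T$. Lemma A3 with $\boldsymbol\zeta=\boldsymbol\phi$ shows that

$$\|X_N\|_2\le\sqrt T\,(2+\sqrt{2L})\tag{A6}$$

outside an event of probability at most $e^{-NL}$.

Now apply Lemma A3 with $\boldsymbol\zeta=\boldsymbol\phi-\Pi_n\boldsymbol\phi$. On $\{\mu_N(\delta_n)\le\epsilon\}$, outside a second event of probability at most $e^{-NL}$,

$$\|X_N-X_N^n\|_2\le\sqrt\epsilon\,(2+\sqrt{2L}),\qquad\|Y_N-Y_N^n\|_1\le2\sqrt{T\epsilon}.$$

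By (A2), $|\sigma_N-s_{N,n}(G_N)|$ is then as small as we wish once $\epsilon$ is small. By (A4), $P^{\otimes N}(\mu_N(\delta_n)>\epsilon)\le e^{-NL}$ for large $n$ and $N$. Finally, the relevant block of $G_N$ is exponentially tight, so $s_{N,n}$ can be replaced by $s_n$. Since $L$ was arbitrary, the claim follows.

*Second, $s_n$ converges uniformly on level sets of $I$.* Let $I(\mu,G)\le L$, and choose $\beta$ as after Lemma A2. Isometry invariance gives

$$s_n(G)=S\big((\mathsf B_\mu+\beta)\Pi_n\Phi_\mu^*,\ \Phi_\mu\Pi_n^*\Pi_n\Phi_\mu^*\big).$$

By (A3), $\|\mathsf B_\mu+\beta\|^2\le4L+2$. Moreover, $\|(1-\Pi_n)\Phi_\mu^*\|_2^2=\mu(\delta_n)$. By (A2) and (A4), $s_n(G)$ converges uniformly on $\{I\le L\}$ to

$$s(G)=S\big((\mathsf B_\mu+\beta)\Phi_\mu^*,\ \Phi_\mu\Phi_\mu^*\big).$$

Set $s=0$ where the sequence $s_n$ has no finite limit.

By (T2), $(\mu_N,\sigma_N)$ satisfies an LDP under $P^{\otimes N}$ with the good rate function

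$$I'(\mu,\sigma)=\inf\{I(\mu,G):s(G)=\sigma\}.$$

### 4. Change of Measure

By Eq. (4), the density of $\mathbb P_N$ is $e^{N\sigma_N}$. On a neighborhood of $(\mu,\sigma)$ of width $\epsilon$ in the second variable, it lies between $e^{N(\sigma-\epsilon)}$ and $e^{N(\sigma+\epsilon)}$. So under $\mathbb P_N$ the pair $(\mu_N,\sigma_N)$ satisfies a weak LDP with rate function $I'(\mu,\sigma)-\sigma$.

The pair is exponentially tight under $P^{\otimes N}$, by Sanov's theorem, (A6), and the bounds on $S_N$ in the proof of Lemma A1. Since $|J\boldsymbol\phi|^2\le N\|J\|^2$, the density (2) has second moment at most $e^{NT\|J\|^2}$. With (A1), every event $\mathcal E$ and every $K$ therefore satisfy

$$\mathbb P_N(\mathcal E)\le162^Ne^{-NK^2/32\kappa}+e^{NTK^2/2}\,P^{\otimes N}(\mathcal E)^{1/2}.$$

Choose first $K$ and then the compact set. This shows that the pair is exponentially tight under $\mathbb P_N$ as well.

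By (T1), the full LDP holds and $I'-\sigma$ is good. Contracting onto $\mu$ gives Eq. (6). The optimum over $\beta$ is attained because $I'-\sigma$ and $I$ are good and $s$ is continuous on the level sets of $I$. This proves Theorem 1. ∎

## B. Solvable Ensembles

Assumption (I) is immediate in all cases.

### 1. Gaussian Weights

We have $\operatorname{Var}\langle J,X\rangle\le2g^2\|X\|_2^2/N$, so (G) holds with $\kappa=g^2$.

Work in an eigenbasis of $Y$, with eigenvalues $v_k/g^2$. The pairs $(J_{kl},J_{lk})$ with $k<l$ and the diagonal entries are independent. Moreover, $\operatorname{tr}JYJ^*=g^{-2}\sum_{k,l}J_{kl}^2v_l$. Put

$$d_{kl}=(1+v_k)(1+v_l)-\rho^2v_kv_l.$$

The Gaussian integral over one pair equals

$$d_{kl}^{-1/2}\exp\Big(\frac{Ng^2}{2d_{kl}}\Big\{[1+(1-\rho^2)v_k]X_{kl}^2+[1+(1-\rho^2)v_l]X_{lk}^2+2\rho X_{kl}X_{lk}\Big\}\Big).$$

A diagonal entry contributes half of this exponent, evaluated at $k=l$. For $m\times m$ arguments, only the pairs with $k\le m<l$ contribute to the determinant at order $N$. Hence (C) holds, with

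$$S(X,Y)=-\frac12\sum_l\ln(1+v_l)+\frac{g^2}2\sum_{k,l}\frac{[1+(1-\rho^2)v_k]X_{kl}^2+\rho X_{kl}X_{lk}}{d_{kl}}.\tag{B1}$$

Truncating in the eigenbasis extends (B1) to infinite rank.

Now take the arguments in Eq. (6). Let $\chi_l$ be orthonormal eigenfunctions of $g^2C_\mu$ with the nonzero eigenvalues $v_l$. A basis vector $k$ in the summand $\ell^2$ has $v_k=0$ and $X_{lk}=0$ for all $l$. So $\beta$ increases (B1) by

$$\frac12\sum_l\frac{v_l}{1+v_l}\|\beta\chi_l\|^2\le\frac12\|\beta\|_2^2,$$

and $\beta=0$ is optimal.

Expanding $\eta$ in the $\chi_l$ gives

$$\ln\frac{dQ^\mu}{dP}=\frac12\sum_l\Big[\frac{v_l}{1+v_l}\Big(\int\chi_l\,dB\Big)^2-\ln(1+v_l)\Big].\tag{B2}$$

Since $g^2\sum_kX_{kl}^2=v_l\,\mu\big((\int\chi_l\,dB)^2\big)$, the $\mu$-average of (B2) equals (B1) at $\rho=0$. Equation (8) follows from the identity

$$\frac{1+(1-\rho^2)v_k}{d_{kl}}-\frac1{1+v_l}=-\frac{\rho^2v_k}{d_{kl}(1+v_l)}.$$

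The function (B2) is bounded below and has an exponential moment under $Q^\mu$. By the entropy inequality, $\mathrm{KL}(\mu|Q^\mu)<\infty$ therefore implies $\mathrm{KL}(\mu|P)<\infty$. This completes part (a). ∎

### 2. A Fixed Matrix in a Random Basis

We use two known facts.

- On either connected component of the orthogonal group, a function $F$ that is $L$-Lipschitz for $\|\cdot\|_2$ satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{c\lambda^2L^2/N}$, with $c$ universal and $N\ge3$. This follows from the logarithmic Sobolev inequality [18, Ch. 5].
- Strong convergence extends to polynomials with matrix coefficients [19]. For self-adjoint ones, both the spectral distribution and the extreme eigenvalues converge.

*Assumption (G).* The function $\langle OAO^*,X\rangle$ is $2\|A\|\|X\|_2$-Lipschitz in $O$. The mean of $OAO^*$ on either component commutes with $SO(N)$. It is thus a multiple of the identity, and it vanishes if $\operatorname{tr}A=0$. The first fact now gives (G). Conditioning on $A$ gives (G) for every invariant ensemble with zero trace and uniformly bounded norm.

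*Reduction to a Gaussian integral.* Let $X$ and $Y$ be $m\times m$, and let $E$ consist of the first $m$ columns of $O^*$. Viewing $E$ as a vector in $\mathbb R^m\otimes\mathbb R^N$, the exponent in Eq. (3) is $-\frac N2\langle E,V_NE\rangle$, where

$$V_N=Y\otimes A_N^*A_N-X\otimes A_N-X^*\otimes A_N^*.$$

Let $V$ be the same expression in $a$.

Let $\Xi$ be a standard Gaussian $N\times m$ matrix, and put $\Gamma_N=\Xi^*\Xi/N$. Then $\Xi=\sqrt N\,E\,\Gamma_N^{1/2}$, with $E$ uniformly distributed and independent of $\Gamma_N$. The event $\Omega_\epsilon=\{\|\Gamma_N-1\|\le\epsilon\}$ has probability tending to one, and $\|V_N\|$ is bounded. Hence

$$S_N(X,Y)=\frac1N\ln\mathbb E\big[e^{-\langle\Xi,V_N\Xi\rangle/2};\Omega_\epsilon\big]+O(\epsilon)+o(1).\tag{B3}$$

*Upper bound.* Call a symmetric matrix $\Theta$ admissible if $1+\Theta\otimes1+V$ is positive and invertible. For such $\Theta$, put

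$$F(\Theta)=\operatorname{tr}\Theta-\operatorname{Tr}\ln(1+\Theta\otimes1+V).$$

On $\Omega_\epsilon$ we have $\langle\Xi,(\Theta\otimes1)\Xi\rangle=N(\operatorname{tr}\Theta+O(\epsilon))$. Insert this term into (B3), drop $\Omega_\epsilon$, and perform the Gaussian integral. Strong convergence gives

$$\limsup_NS_N\le\tfrac12\inf F.$$

*Lower bound.* Let $\varrho$ range over formally symmetric $m\times m$ matrices of real polynomials in $a,a^*$ that are positive and invertible. Put $\Gamma(\varrho)=(\mathrm{id}\otimes\tau)\varrho$. For positive definite $\Gamma$, define

$$\omega(\Gamma)=\sup_{\Gamma(\varrho)=\Gamma}\big\{\operatorname{Tr}\ln\varrho-\operatorname{Tr}\varrho(1+V)\big\}.$$

Suppose $\Gamma(\varrho)=1$. For large $N$, the spectrum of $\varrho_N=\varrho(A_N,A_N^*)$ lies in a fixed compact subset of $(0,\infty)$. Under the centered Gaussian law with covariance $\varrho_N$, any form $N^{-1}\langle\Xi,Z_N\Xi\rangle$ with bounded $\|Z_N\|$ has variance $O(1/N)$. Under this law, therefore, $\Gamma_N\to1$ and

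$$N^{-1}\langle\Xi,(1+V_N-\varrho_N^{-1})\Xi\rangle\to\operatorname{Tr}\varrho(1+V)-m$$

in probability. Changing to this law in (B3) and optimizing over $\varrho$ gives

$$\liminf_NS_N\ge\tfrac12\big(\omega(1)+m\big).$$

*The bounds agree.* The function $\omega$ is concave, because $\operatorname{Tr}\ln$ is. It is finite, because $\varrho=\Gamma\otimes1$ is allowed and $\omega(\Gamma)\le\|V\|\operatorname{tr}\Gamma$. Let $\Theta$ be a supergradient of $\omega$ at $1$, and put $Z=1+\Theta\otimes1+V$. Then every $\varrho$ satisfies

$$\operatorname{Tr}\ln\varrho-\operatorname{Tr}\varrho Z\le\omega(1)-\operatorname{tr}\Theta.\tag{B4}$$

By polynomial approximation, (B4) holds for $\varrho=f(Z)$ whenever $f$ is continuous and positive on the spectrum of $Z$.

Suppose $Z$ had negative spectrum. Since $\tau$ is faithful, taking $f$ large there would make the left-hand side of (B4) unbounded. Hence $Z\ge0$, and $\Theta+\epsilon$ is admissible for every $\epsilon>0$. The choice $f(z)=1/(z+\epsilon)$ in (B4) gives

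$$F(\Theta+\epsilon)\le\omega(1)+m+m\epsilon.$$

Thus (C) holds, with $S=\frac12\inf F$. Since $\tau(a)=0$, we have $\operatorname{Tr}V=\tau(a^*a)\operatorname{tr}Y$. This gives Eq. (9) in finite dimension.

*Infinite rank.* Let $\mathcal T(X,Y)$ be the infimum in Eq. (9), defined for all Hilbert–Schmidt $X$ and $Y=Y^*$. It is nonnegative. It is also convex, because $\psi$ is operator convex.

For $\Theta=\|a\|(|X|+|X^*|)+\|a\|^2|Y|$, the singular value decomposition of $X$ shows that $\Theta\otimes1+V\ge0$. Since $\psi(z)\le z^2/2$ for $z\ge0$,

$$\mathcal T(X,Y)\le c\big(\|X\|_2^2+\|Y\|_2^2\big).$$

A locally bounded convex function is continuous, so $\mathcal T$ is continuous.

Now let $X$ and $Y$ be supported on the range of a finite-rank projection $\pi$. By convexity, averaging $\Theta$ with its conjugate by $2\pi-1$ does not increase the trace in Eq. (9). So we may take $\Theta$ to be block diagonal, and the block outside $\pi$ is best set to zero. Thus Eq. (9) holds for finite-rank arguments. Both sides are continuous, so it holds in general. This proves part (b). ∎

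### 3. Adding Independent Weights

The constants in (G) add. Given $J$, the Gaussian average over $J'$ multiplies the integrand of Eq. (3) by

$$(\det R)^{N/2}\exp\Big(\frac{Ng^2}2\operatorname{tr}(X-JY)R(X-JY)^*\Big).$$

Since $1-g^2YR=R$, the terms containing $J$ combine to $N\langle J,XR\rangle-\frac N2\operatorname{tr}JYRJ^*$. This gives (C) and Eq. (10), which extends to infinite rank by continuity. ∎

### 4. Orthogonal Networks

The function $\langle O,X\rangle$ is $\|X\|_2$-Lipschitz and has mean zero on both components, so (G) holds. Also $\operatorname{tr}JYJ^*=g^2\operatorname{tr}Y$.

For $N\ge2m$, the $m\times m$ corner $M$ of $O$ has density proportional to $\det(1-M^*M)^{(N-2m-1)/2}$ on $\{\|M\|<1\}$ [20]. Laplace's method and von Neumann's trace inequality give

$$\lim_N\frac1N\ln\mathbb Ee^{Ng\langle O,X\rangle}=\max_M\Big\{g\langle M,X\rangle+\tfrac12\ln\det(1-M^*M)\Big\}=\operatorname{tr}w(g^2X^*X).$$

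This proves (C) and Eq. (11). Truncating the singular value decomposition extends the formula to infinite rank.

At $\mu=P$, the operator $\mathsf B_P$ is an isometry, so $X^*X=\Phi_P(1+\beta^*\beta)\Phi_P^*$. Put $t_l=\|\beta\chi_l\|^2$. In an eigenbasis of $\Phi_P\Phi_P^*$, the nonzero diagonal entries of $g^2X^*X$ are $v_l(1+t_l)$.

The derivative $w'(u)=1/(1+\sqrt{1+4u})$ is decreasing, so $w$ is concave. Therefore

$$\operatorname{tr}w(g^2X^*X)-\tfrac12\|\beta\|_2^2\le\sum_l\big[w(v_l(1+t_l))-\tfrac12t_l\big],$$

with equality if $\beta^*\beta=\sum_lt_l\chi_l\chi_l^*$. Each summand has its unique maximum at $t_l=(v_l-2)_+$. Substituting this value gives Eq. (12) and the threshold $v_1=2$.

By (B2),

$$\mathrm{KL}(P|Q^P)=\frac12\sum_l\Big[\ln(1+v_l)-\frac{v_l}{1+v_l}\Big].$$

Each term vanishes at $v=0$ and has derivative $2v/(2+2v)^2$. For $v>0$ this is smaller than $r'(v)$, which equals $2v/(1+\sqrt{1+4v})^2$ for $v\le2$ and $1/(2v)$ for $v\ge2$. This proves Corollary 3. ∎

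## C. Vanishing Noise and Most Likely Measure

### 1. Vanishing Noise

Assumptions (I), (G), and (C) are preserved when $J$ is multiplied by a constant. So Theorem 1 applies at every $D>0$.

Consider two solutions $x,x'$ of Eq. (1), with $\|J\|,\|J'\|\le K$. Write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$. Gronwall's lemma gives

$$\frac1N\sum_i\|x_i-x_i'\|_\infty^2\le c_K\Big(\|J-J'\|^2+\frac1N\sum_i\Big[|x_i(0)-x_i'(0)|^2+\big\|\sqrt{2D}\,W_i-\sqrt{2D'}\,W_i'\big\|_\infty^2\Big]\Big).\tag{C1}$$

Couple the networks with $D=1/n$ and $D'=0$ through the same connectivity and initial values. The variable $\|W_i\|_\infty^2$ has an exponential moment. By (C1) and (A1), letting first $n$ and then $K$ grow, the noisy empirical measures are exponentially good approximations of the noiseless one. Now (T3) gives a weak LDP with rate function (13).

On $\{\|J\|\le K\}$, the inputs $\eta_i=(J\boldsymbol\phi)_i$ satisfy $N^{-1}\sum_i\int\eta_i^2dt\le K^2T\|\phi\|_\infty^2$. The noiseless single-unit solutions with $|x(0)|\le L$ and $\int\eta^2dt\le L$ form a relatively compact subset of $C[0,T]$. By Markov's inequality, $\mu_N$ therefore lies in a fixed compact set whenever $\|J\|\le K$ and the empirical measure of the initial values lies in a fixed compact set. Sanov's theorem and (A1) give exponential tightness, and (T1) applies.

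### 2. Most Likely Measure

Let $\ell$ be bounded and Lipschitz on $C[0,T]$. By (C1), on $\{\|J\|\le K\}$ the variable $\mu_N(\ell)$ is Lipschitz in $J$ for $\|\cdot\|_2$, with constant $O(1)$. It is Lipschitz with constant $O(N^{-1/2})$ in the initial values, and also in the noise for the Cameron–Martin norm.

In case (a), replace $J$ by its nearest point in the convex set $\{\|J\|\le K\}$. For large $K$, this changes $\mu_N(\ell)$ only with exponentially small probability.

In case (b), we may restrict $O$ to $SO(N)$. Indeed, multiplying $O$ on the left by a transposition exchanges the two components and only relabels two units.

Apply Gaussian concentration and, in case (b), concentration on $SO(N)$ to the successive conditional expectations. We obtain numbers $c_N$ such that, for every $\epsilon>0$, the probability $\mathbb P_N(|\mu_N(\ell)-c_N|>\epsilon)$ is exponentially small in $N$.

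If $H_D(\mu)=0$, the lower bound of the LDP gives $\mathbb P_N(|\mu_N(\ell)-\mu(\ell)|<\epsilon)=e^{-o(N)}$. Hence $c_N\to\mu(\ell)$. All zeros of $H_D$ thus agree on every $\ell$, so there is at most one.

Because $H_D$ is good, a zero exists, and $H_D$ has a positive infimum on every closed set that avoids it. This proves Theorem 4. ∎

## D. Rate Function (Multiple Populations)

### 1. General Ensembles

Lemma A1 does not use invariance and holds unchanged. The transform $S$ is now defined on Hilbert spaces with a decomposition $\bigoplus_\alpha\mathcal H_\alpha$. It is invariant under isometric embeddings that respect this decomposition.

Use one Gram array per population,

$$G_N^\alpha=N^{-1}\sum_{i\in\alpha}z(x_i)z(x_i)^*.$$

The populations are independent under the uncoupled law. Applying Lemma A2 to each gives a joint LDP with good rate function

$$\sum_\alpha\Big[\gamma_\alpha\mathrm{KL}(\mu^\alpha|P_\alpha)+\tfrac12\operatorname{tr}\Delta^\alpha\Big],\qquad\Delta^\alpha=G^\alpha-\gamma_\alpha\mu^\alpha(zz^*).$$

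Factor each $\Delta^\alpha$ as $\beta_\alpha^*\beta_\alpha$, and let $\beta=(\beta_\alpha)_\alpha$. Then $\|\beta\|_2^2=\sum_\alpha\operatorname{tr}\Delta^\alpha$. The estimates (A3) and (A4) hold after summing over $\alpha$ with the population fractions as weights. Lemma A3 is unchanged.

Two families of vectors with the same Gram matrix in every population differ by a block-diagonal orthogonal map. So $S_N(X_N^n,Y_N^n)$ is a function of the arrays $G_N^\alpha$, and by (C) and (A2) it converges locally uniformly. With these replacements, Appendices A3 and A4 apply as written and give the LDP of Theorem 5.

### 2. Independent Gaussian Weights

Assumptions (I) and (G) are immediate. Let $\pi_\alpha$ be the projection onto population $\alpha$, and put

$$\Sigma_\alpha=\sum_{\alpha'}\frac{g_{\alpha\alpha'}^2}{\gamma_{\alpha'}}\,\pi_{\alpha'},\qquad Y_\alpha=\Sigma_\alpha^{1/2}Y\Sigma_\alpha^{1/2}.$$

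The rows of $J$ are independent, and a row in population $\alpha$ has covariance $(\Sigma_\alpha+o(1))/N$. Integrating row by row gives (C), with

$$S(X,Y)=\frac12\sum_\alpha\Big[\big\|\pi_\alpha X\Sigma_\alpha^{1/2}(1+Y_\alpha)^{-1/2}\big\|_2^2-\gamma_\alpha\ln\det(1+Y_\alpha)\Big].$$

This formula extends to infinite rank by continuity.

Put $C_\alpha=\Phi_\mu^*\Sigma_\alpha\Phi_\mu=\sum_{\alpha'}g^2_{\alpha\alpha'}C_{\mu^{\alpha'}}$. At the arguments of Eq. (6), the transform equals

$$\frac12\sum_\alpha\Big[\operatorname{tr}\big\{\big(\gamma_\alpha\mathsf B_{\mu^\alpha}^*\mathsf B_{\mu^\alpha}+\beta_\alpha^*\beta_\alpha\big)\,C_\alpha(1+C_\alpha)^{-1}\big\}-\gamma_\alpha\ln\det(1+C_\alpha)\Big].$$

Since $C_\alpha(1+C_\alpha)^{-1}\le1$, the choice $\beta=0$ is optimal. By (B2), what remains is $\sum_\alpha\gamma_\alpha\,\mu^\alpha\big(\ln dQ_\alpha^\mu/dP_\alpha\big)$. The case of infinite entropy is handled as in Appendix B1. This proves Eq. (14). ∎
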